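# HOW MUCH ERROR CAN THE DECODER HIDE? THE EXACT RATE OF DICTIONARY LEARNING UNDER A RANDOM GENERATIVE PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dictionary learning under a generative prior, one observes samples $A^*G(z)$ for a known network $G$, and estimates $A^*$ by alternately decoding the latent codes and refitting the dictionary. The first step works against the second: by moving the codes, the decoder explains away part of the dictionary's error. We ask how large this part can be, and determine it when $G$ is one Gaussian layer with $k\to\infty$ inputs and $n$ neurons. For ReLU neurons and $k\log^2k\ll n\le k^{4-\delta}$, the hidden fraction tends to $\frac12+\frac1\pi$. The limit is the same for every unit-column dictionary of stable rank $\gg k\log^2k$, however overcomplete. For a broad class of activations we give a formula in the Hermite coefficients, which climbs towards one in a staircase as the prior widens. We then prove that this fraction is the exact local convergence rate of alternating minimization, from a single batch of nearly $n$ samples.

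## 1 INTRODUCTION

Dictionary learning describes data as combinations of unknown atoms, traditionally with sparse coefficients (Olshausen & Field, 1997). Its standard algorithm alternates between fitting the coefficients and fitting the atoms (Engan et al., 1999). In compressed sensing, where the matrix is known, generative models have become an alternative to sparsity (Bora et al., 2017), and random expansive networks are the usual setting for proofs (Hand & Voroninski, 2018).

The paper *Dictionary learning under generative coefficient priors* (Anonymous; hereafter DLGP) joins these two subjects. Its data are $y=A^*G(z)$, with $G:\mathbb R^k\to\mathbb R^n$ known and $A^*\in\mathbb R^{m\times n}$ unknown. Its analysis rests on the idea that, near $A^*$, the decoded codes can stand in for the true ones. The preconditioned gradient is then approximately $A-A^*$.

However, the error in the codes has the same order as the error in the dictionary, and the decoder chooses the first so as to cancel the second. Whatever it cancels never reaches the update step. *What fraction of a dictionary's error can the decoder hide?*

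Counting dimensions suggests very little, since the decoder has about $k$ free parameters against a residual in $\mathbb R^m$. To see why this is misleading, take $G(z)=\mathrm{ReLU}(Wz)$ and shift every code by a small vector $u$. Neuron $i$ changes by $(w_i\cdot u)\mathbf 1\{w_i\cdot z>0\}$. The best affine approximation to a step function captures $\frac12+\frac1\pi$ of its Gaussian energy, and a wide layer can synthesize affine functions of $z$. So some dictionary error imitates a shift to this accuracy, and the decoder largely undoes it. Our main task is to show that none of the other directions in $\mathbb R^{m\times n}$ hides better, until the width reaches $k^4$.

### 1.1 Our contributions

We compute the limit of the hidden fraction for a Gaussian layer of width $n=k^\alpha$, for every non-integer $\alpha>1$ (Theorem 5.2). It is the larger of two explicit numbers, one from shifts of the latent space and one from rotations. It depends on neither the dictionary nor its number of rows.

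We then show that the hidden fraction is the convergence rate, as both an upper and a lower bound (Theorem 5.3). A batch of $\omega(n\log k)$ samples suffices, whereas $n$ are needed even if the codes are given. DLGP gives only an upper bound, under a parameter condition that turns out to exclude every nonconstant prior in its noiseless theorem (Section 3). To our knowledge, no exact rate was known for this problem.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ and operator norms, and $B^T$ for adjoints. The unit sphere $\mathbb S\subset\mathbb R^k$ carries the uniform probability measure, and $\hat w=w/|w|$. Operators on $L^2(\mathbb S)$ act on vector-valued functions coordinatewise. Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. Constants in $\lesssim$ and $O(\cdot)$ depend only on the activation and on fixed exponents.

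## 2 RELATED WORK

**Dictionary learning.** Under sparse priors, local linear convergence of alternating methods was proved by Arora et al. (2015), Agarwal et al. (2016) and Ruetz & Schnass (2023), among others. DLGP is the closest work to ours, and the model and algorithm are taken from it. Meanti et al. (2025) learn a linear operator from unpaired data and prove identifiability up to an orthogonal ambiguity.

**Random generative priors.** Hand & Voroninski (2018) analyze the decoding landscape. Jin et al. (2018) study one layer through spherical harmonics, and Aubin et al. (2020) derive exact asymptotics for recovery. In all three, the linear map is known.

**Rates of alternating methods.** It is classical that such rates are squared cosines of angles, or fractions of missing information (Dempster et al., 1977; Ruhe & Wedin, 1980; Lewis & Malick, 2008). Our definition of the hidden fraction follows this principle. The new work is to evaluate it, and to control the iteration uniformly in the dimension despite the kinks of the activation.

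**Random features.** Ghorbani et al. (2021) showed that $k^\ell\ll n\ll k^{\ell+1}$ random features approximate a fixed target as well as polynomials of degree $\ell$. This is the origin of our staircase. Lemma 5.5 adapts their near-orthogonality result and an argument of Bach (2017). Their theorem does not answer our question, because our targets are derivatives of the same random network, and we maximize over all vector fields. This dependence contributes the extra terms in Lemma 5.8.

## 3 PROBLEM FORMULATION

Let $G(z)=\sigma(Wz)$, where $W\in\mathbb R^{n\times k}$ has independent rows $w_i\sim N(0,I_k)$. We observe $y_p=A^*G(z_p)+\nu_p$ for $p=1,\dots,N$, with the $z_p$ independent and uniform on $\mathbb S$. Fixing the radius removes the scaling symmetry of ReLU networks. We assume $m,n,N\le k^{O(1)}$.

Let $h_j$ be the orthonormal Hermite polynomials for the standard Gaussian measure. Write $\sigma=\sum_j\sigma_jh_j$ and $\sigma'=\sum_a\tau_ah_a$, so that $\tau_a=\sqrt{a+1}\,\sigma_{a+1}$. We rescale $\sigma$ so that $\sum_a\tau_a^2=1$.

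**Assumption 1 (Activation.)** The function $\sigma$ is Lipschitz and not affine, $\sigma_1\ne0$, and $\sigma'$ is Lipschitz between finitely many breakpoints. Coefficients vanish only for reasons of parity: if $\sigma_j=0$, then $\sigma(t)+(-1)^j\sigma(-t)$ is zero or a polynomial of degree less than $j$. Examples include ReLU, leaky ReLU, ReLU with a generic bias, and erf. At a breakpoint, $\sigma'$ denotes the right derivative.

**Assumption 2 (Dictionary.)** The matrix $A^*$ is fixed before $W$ is drawn. It has unit columns $a_i$, and
$$\|A^*\|^2=o\big(n/(k\log^2k)\big).$$
This implies $m,n\gg k\log^2k$. For such $m$ and $n$, it follows from the customary bound $\|A^*\|^2\lesssim1+n/m$.

**Assumption 3 (Noise and optimization oracle.)** The noise is arbitrary subject to $|\nu_p|\le\zeta$. As in DLGP, an oracle minimizes $|y-AG(z)|$ over the latent domain, here $\mathbb S$, up to an additive error that we also bound by $\zeta$.

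Let $C^*=\mathbb E_z\,G(z)G(z)^T$. We measure a dictionary error $E$ by its effect on the data, $\|E\|_*^2=\mathbb E_z|EG(z)|^2$. The Jacobian of $f=A^*G$ along the sphere is
$$J(z)=A^*\,\mathrm{diag}(\sigma'(Wz))\,W(I-zz^T).$$
Let $T(z)$ be the orthogonal projector onto its range. To first order, moving the code cancels exactly the component $T(z)EG(z)$. We therefore define the **hidden fraction**
$$\rho=\max_{\|E\|_*=1}\mathbb E_z|T(z)EG(z)|^2 .$$

We do not use Assumption 6 of DLGP. In that paper's notation it reads $\nu\|C^*\|+10n\|C^{-1}\|R^2/\gamma\le\frac14$. The first term forces $\|C^{-1}\|\ge\frac34\|(C^*)^{-1}\|\ge\frac{3n}{4R^2}$, and the second then forces $\gamma\ge30n^2$. But the restricted eigenvalue condition with zero offset, used in its Theorem 5.1, gives $\gamma\le\|A^*\|\le\sqrt n$ unless $G$ is constant.

## 4 THE ALGORITHM

> **Algorithm 1: Alternating minimization**
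>
> **Inputs:** an initial dictionary $A^0$, samples $y_1,\dots,y_N$, and a step size $\eta\in(0,1]$.
>
> **for** $s=0,1,2,\dots$ **do**
>
> **Decode:** for each $p$, find $\hat z_p\in\mathbb S$ with $|y_p-A^sG(\hat z_p)|\le\min_{z\in\mathbb S}|y_p-A^sG(z)|+\zeta$.
>
> **Update:** $A^{s+1}=A^s-\frac\eta N\sum_p\big(A^sG(\hat z_p)-y_p\big)G(\hat z_p)^TC^{-1}$.

We treat two preconditioners together. The choice $C=C^*$ gives the update of DLGP, without its projection step and with one batch reused throughout. The choice $C=\frac1N\sum_pG(\hat z_p)G(\hat z_p)^T$ with $\eta=1$ gives the least-squares update of Engan et al. (1999).

For a fixed noiseless instance, we say that the algorithm has **exact rate** $r$ if the following holds. For every $E$ outside some hyperplane and all sufficiently small $t>0$, the run from $A^0=A^*+tE$ satisfies $\|A^s-A^*\|_*=\Theta(r^s)$ as $s\to\infty$.

## 5 THEORETICAL RESULTS

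Assumptions 1–3 hold throughout. We begin with the simplest case.

**Theorem 5.1 (Exact rate for ReLU priors)** *Let $\sigma$ be the ReLU, $\zeta=0$, $\eta=1$ and $N=\omega(n\log k)$. Suppose $n\le k^{4-\delta}$ for a fixed $\delta>0$. For each $\epsilon>0$ there is a constant $\Delta>0$ such that, w.h.p., every run with $\|A^0-A^*\|_*\le\Delta$ satisfies*
$$\|A^s-A^*\|_*\le\Big(\frac12+\frac1\pi+\epsilon\Big)^s\|A^0-A^*\|_*\quad\text{for all }s.$$
*Moreover, w.h.p. the algorithm has exact rate $\frac12+\frac1\pi+o(1)$.*

**Remark 1** *The quadratic form defining $\rho$ has average eigenvalue $(k-1)/m\to0$. The dimension count is thus correct for a typical error, but the exceptional directions set the rate.*

For the general result, fix an integer $\ell\ge1$. Let $D=\{0\le j\le\ell:\sigma_j\ne0\}$ and $\sigma_{>\ell}=\sum_{j>\ell}\sigma_jh_j$. Using Gaussian inner products, define
$$\mu=\frac{\langle\sigma',\sigma_{>\ell}\rangle}{\|\sigma_{>\ell}\|},\qquad \rho_\ell^{\rm shift}=\sum_{j\in D}\tau_j^2+\mu^2,\qquad \rho_\ell^{\rm rot}=\sum_{a<\ell}\tau_a^2,\qquad \rho_\ell=\max(\rho_\ell^{\rm shift},\rho_\ell^{\rm rot}).$$
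Thus $\rho_\ell^{\rm shift}$ is the squared norm of the projection of $\sigma'$ onto the span of $\sigma$ and the $h_j$, $j\in D$. We have $\rho_\ell\ge\tau_0^2>0$. We also have $\rho_\ell<1$, because every Lipschitz solution of $\sigma'=c\sigma+\text{polynomial}$ is affine.

**Theorem 5.2 (The hidden fraction)** *Fix $\ell\ge1$ and $\delta>0$.*

*(a) If $n\le k^{\ell+1-\delta}$, then $\rho\le\rho_\ell+o(1)$.*

*(b) If $n=\omega(k^\ell\log^2k)$, then $\rho\ge\rho_\ell-o(1)$. For $\ell=1$ this hypothesis follows from Assumption 2.*

**Theorem 5.3 (General convergence rate)** *Let $N=\omega(n\log k)$. Fix $\eta\in(0,1]$ and $\epsilon>0$, and put $r=1-\eta(1-\rho)$. There are constants $\Delta,K>0$, independent of the dimensions, such that the following hold w.h.p. for both preconditioners.*

*(a) Whenever $\|A^s-A^*\|_*\le\Delta$ and $\zeta\le\Delta$,*
$$\|A^{s+1}-A^*\|_*\le(r+\epsilon)\|A^s-A^*\|_*+K\zeta .$$

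*(b) If $\zeta=0$, the algorithm has exact rate $r+o(1)$.*

Subsection 5.1 collects facts about the prior. Subsections 5.2 and 5.3 prove these two theorems, and Section 6 deduces Theorem 5.1.

### 5.1 Properties of the prior

**Random operators.** Let $B_i$ be $k^{O(1)}$ independent random operators between Hilbert spaces, each of rank $k^{O(1)}$. Symmetrization and the matrix Khintchine inequality give two standard bounds (Rudelson, 1999; Tropp, 2016). The ambient dimension is irrelevant, since after symmetrizing one conditions on the $B_i$. If the $B_i$ are centered, then
$$\mathbb E\Big\|\sum B_i\Big\|^2\lesssim\log k\,\Big(\mathbb E\Big\|\sum B_iB_i^T\Big\|+\mathbb E\Big\|\sum B_i^TB_i\Big\|\Big).\tag{1}$$
If they are positive semidefinite and $b=\log k\cdot\mathbb E\max_i\|B_i\|$, then
$$\mathbb E\Big\|\sum(B_i-\mathbb EB_i)\Big\|\lesssim\Big(b\,\Big\|\sum\mathbb EB_i\Big\|\Big)^{1/2}+b.\tag{2}$$
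We also use the decoupling identity, with $\mathcal I$ a uniformly random set of indices:
$$\sum_{i\ne j}F_{ij}=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\,j\notin\mathcal I}F_{ij}.\tag{3}$$

Call $w$ *typical* if $\big||w|^2/k-1\big|\le k^{-1/4}$. Standard Gaussian estimates (Vershynin, 2018) give $\mathbb E\max_i|w_i|^2\lesssim k$. They also show that w.h.p. all rows are typical, $\|W^TW-nI\|=o(n)$, and every submatrix of at most $4k$ rows has norm $O(\sqrt{k\log k})$.

**Spherical harmonics** (see Atkinson & Han, 2012). Let $\mathcal H_j$ be the harmonics of degree $j$, and $\Pi_j$ the projector onto them, with $\Pi_j=0$ for $j<0$. The dimension $d_j$ of $\mathcal H_j$ increases with $j$ and is $\Theta(k^j)$ for fixed $j$. An operator commuting with rotations is scalar on each $\mathcal H_j$. The kernel of $\Pi_j$ is $Z_j(z\cdot z')$, where
$$tZ_j=\frac{j+k-3}{2j+k-4}Z_{j-1}+\frac{j+1}{2j+k}Z_{j+1},\qquad \frac{Z_j(t)}{d_j}=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j.\tag{4}$$
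Here $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. The functions $Y_{j,w}(z)=d_j^{-1/2}Z_j(\hat w\cdot z)$ form an orthonormal basis for the functions of $w\cdot z$.

For typical $w$, the density of $t=w\cdot z$ tends to the Gaussian density and is $O(e^{-t^2/4})$. By Gram–Schmidt, $Y_{j,w}$ tends to $h_j$ as a polynomial in $t$. Hence integrals over $z$ of fixed products of $t$, $\sigma(t)$, $\sigma'(t)$ and the $Y_{j,w}$ tend to their Gaussian values, uniformly in typical $w$. We call this the *Gaussian limit*.

**Lemma 5.4 (Geometry of the range.)** *W.h.p. $\|A^*W\|^2\le(1+o(1))n$, and uniformly over $z,z'\in\mathbb S$ and $u\perp z$:*

*(a) $|J(z)u|^2=(1+o(1))\,n|u|^2$;*

*(b) $|f(z')-f(z)-J(z)(z'-z)|\lesssim\sqrt n\,\big(|z-z'|^{1/4}+o(1)\big)|z-z'|$;*

*(c) $|f(z')-f(z)|\gtrsim\sqrt n\,|z-z'|$.*

*Proof.* Let $\xi\in\mathbb R^n$ have i.i.d. centered coordinates of subgaussian norm $O(1)$. Since $\|A^{*T}A^*\|_F^2\le n\|A^*\|^2$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
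$$\Pr\Big[\big||A^*\xi|^2-n\mathbb E\xi_1^2\big|>\frac n{\sqrt{\log k}}\Big]\le2\exp\Big(-\frac{cn}{\|A^*\|^2\log k}\Big)=e^{-\omega(k\log k)}.$$
We may therefore take a union bound over $z,z',u$ in an $n^{-3}$-net of $\mathbb S$. Each of the vectors
$$A^*Wu,\qquad J(z)u,\qquad (J(z)-J(z'))u,\qquad f(z)-f(z')$$
has the form $A^*\xi$. The values of $\mathbb E\xi_1^2$ are, in order,
$$1,\qquad 1-(u\cdot z)^2,\qquad O(|z-z'|^{1/2}),\qquad 2\sum_j\sigma_j^2\big(1-(z\cdot z')^j\big)\ge\sigma_1^2|z-z'|^2.$$
The third follows from Cauchy–Schwarz, because a breakpoint separates $w\cdot z$ from $w\cdot z'$ with probability $O(|z-z'|)$.

To leave the net, only the discontinuity of $J$ needs attention. For a net point $z_0$, the probability that $4k$ of the values $w_i\cdot z_0$ lie within $n^{-2}$ of a breakpoint is at most $O(1/n)^{4k}$. The net has at most $(3n^3)^k$ points, so w.h.p. this never happens. If $|z-z_0|\le n^{-3}$, those rows contribute $O(\|A^*\|\sqrt{k\log k})=o(\sqrt n)$ to $\|J(z)-J(z_0)\|$, and the others contribute $o(1)$. So all four estimates hold everywhere, with additive error $o(n)$.

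The first two give the bound on $\|A^*W\|$ and (a). Integrating the third along a geodesic gives (b). Part (c) follows from (a) and (b) when $|z-z'|$ is below a small constant, and from the fourth estimate otherwise. ∎

Let $g_w(z)=\sigma(w\cdot z)$ and $V=\mathrm{span}(g_{w_1},\dots,g_{w_n})$. The functions $EG$ are exactly the elements of $V^m$. Set $\psi_w=\Pi_{>\ell}g_w/\|\Pi_{>\ell}g_w\|$ for typical $w$, and $\psi_w=0$ otherwise. By the Gaussian limit, the denominator tends to $\|\sigma_{>\ell}\|>0$. We abbreviate a subscript $w_i$ to $i$, and let $\Psi:\mathbb R^n\to L^2(\mathbb S)$ have columns $\psi_i$.

**Lemma 5.5 (The span of the neurons.)**

*(a) If $n\le k^{\ell+1-\delta}$, then $\mathbb E\|\Psi\|^2\lesssim1$ and $\|\Psi^T\Psi-I\|=o(1)$. In particular, w.h.p. $\lambda_{\min}(C^*)\gtrsim1$.*

*(b) W.h.p., $\mathrm{dist}(h,V)^2\lesssim\frac{k^j\log^2k}{n}\|h\|^2$ for all $j\in D$ and $h\in\mathcal H_j$.*

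*Proof.* (a) The operator $\Sigma=\mathbb E\,\psi_w\psi_w^T$ commutes with rotations, has trace at most one, and vanishes in degrees at most $\ell$. Hence $\|\Sigma\|\le1/d_{\ell+1}$. For $i\ne j$ and $t=\hat w_i\cdot\hat w_j$, (4) gives
$$|\langle\psi_i,\psi_j\rangle|\le\sup_{q>\ell}|Z_q(t)|/d_q\le\mathbb E_\xi(t^2+\xi^2)^{(\ell+1)/2}.$$
Therefore $\mathbb E\max_{i\ne j}\langle\psi_i,\psi_j\rangle^2\lesssim(\log k/k)^{\ell+1}$.

Put $x=\mathbb E\|\Psi\|^2$. Condition on the columns $\Psi_{\mathcal I}$, and apply (2) to $\Psi_{\mathcal I}^T\psi_j\psi_j^T\Psi_{\mathcal I}$ for $j\notin\mathcal I$. This yields
$$\mathbb E\|\Psi_{\mathcal I}^T\Psi_{\mathcal I^c}\|^2\lesssim nx/d_{\ell+1}+n\log k\,(\log k/k)^{\ell+1}=o(1+x).$$
By (3), the off-diagonal part of $\Psi^T\Psi$ has expected norm $o(\sqrt{1+x})$. The diagonal entries are at most one, and w.h.p. all equal one. This proves the first two claims. The last holds because $C^*$, the Gram matrix of the $g_i$, dominates that of the $\Pi_{>\ell}g_i$.

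(b) Let $\Gamma=\mathbb E\,g_wg_w^T$, $\Gamma_n=\frac1n\sum g_ig_i^T$ and $\lambda=(\log^2k)/n$. Apply (2) to $\frac1n(\Gamma+\lambda)^{-1/2}g_ig_i^T(\Gamma+\lambda)^{-1/2}$. Since $\|g_i\|^2\lesssim1+|w_i|^2/k$, we have $b\lesssim1/\log k$. Thus w.h.p. $\Gamma_n+\lambda\succeq\frac12(\Gamma+\lambda)$. With $\Pi_V$ the projector onto $V$, it follows that
$$I-\Pi_V\preceq\lambda(\Gamma_n+\lambda)^{-1}\preceq2\lambda(\Gamma+\lambda)^{-1}.$$
For $j\in D$, the eigenvalue of $\Gamma$ on $\mathcal H_j$ is $\mathbb E\|\Pi_jg_w\|^2/d_j\gtrsim k^{-j}$. ∎

### 5.2 Proof of the formula for the hidden fraction

Let $\mathcal T$ be the space of square-integrable fields $v:\mathbb S\to\mathbb R^k$ with $v(z)\perp z$. Define
$$(M_wv)(z)=\sigma'(w\cdot z)\,w\cdot v(z),\qquad (Jv)(z)=J(z)v(z)=\sum_ia_i\,(M_iv)(z).$$
Define $\tilde M_w$ in the same way with $\sigma'-\tau_0$ in place of $\sigma'$. Both operators have mean zero over $w$, because $w\cdot v(z)$ is independent of $w\cdot z$.

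By Lemma 5.4(a), multiplication by $T(z)$ is the orthogonal projector onto $J\mathcal T$. Since $\|T\Pi_V\|=\|\Pi_VT\|$,
$$\rho=\sup_{v\in\mathcal T\setminus\{0\}}\frac{\|\Pi_VJv\|^2}{\|Jv\|^2},\qquad\text{and}\qquad\|Jv\|^2=(1+o(1))\,n\|v\|^2.\tag{5}$$
We first remove the dictionary from this problem.

**Lemma 5.6 (The dictionary drops out.)** *Let $Q$ be a fixed operator of rank $k^{O(1)}$ defined on $L^2(\mathbb S)$. For $\mathcal I\subset[n]$, let $X=\sum_{i\in\mathcal I}a_i\otimes QM_i$. Then, uniformly in $Q$ and $\mathcal I$,*
$$\mathbb E\big\|X^TX-|\mathcal I|\,\mathbb E_w[M_w^TQ^TQM_w]\big\|=o(n)\|Q\|^2.$$
*The same holds for $\tilde M$.*

*Proof.* Take $\|Q\|=1$ and put $R_i=QM_i$. These operators are centered, with $\|R_i\|\lesssim|w_i|$ and $\|\mathbb ER_i^TR_i\|\lesssim1$. We have $X^TX=\sum_{i,j}(a_i\cdot a_j)R_i^TR_j$. By (2), the terms $i=j$ deviate from their mean by $O(\sqrt{nk\log k})=o(n)$ in expected norm.

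For the other terms, let $X'$ and $X''$ be the sums over disjoint sets $\mathcal I'$ and $\mathcal I''$. Then
$$X'^TX''=\sum_{i\in\mathcal I'}R_i^TS_i,\qquad S_i=(a_i^T\otimes I)X''=\sum_{j\in\mathcal I''}(a_i\cdot a_j)R_j.$$
Apply (1) to the block-diagonal operator $\bigoplus_iS_i$, viewed as a sum over $j$. Since $\sum_j(a_i\cdot a_j)^2\le\|A^*\|^2$, we obtain $\mathbb E\max_i\|S_i\|^2\lesssim\|A^*\|^2k\log k$.

Now condition on the rows in $\mathcal I''$ and apply (1) to $B_i=R_i^TS_i$. The variance terms satisfy
$$\Big\|\sum B_iB_i^T\Big\|\le\max_i\|S_i\|^2\,\Big\|\sum_{i\in\mathcal I'}R_i^TR_i\Big\|,\qquad\Big\|\sum B_i^TB_i\Big\|\le\max_{i\in\mathcal I'}\|R_i\|^2\,\|A^*\|^2\|X''\|^2.$$
Let $x$ be the maximum of $\mathbb E\|X\|^2$ over all index sets. By independence and Assumption 2,
$$\mathbb E\|X'^TX''\|^2\lesssim\|A^*\|^2k\log^2k\,(n+x)=o(n)(n+x).$$
By (3), the terms $i\ne j$ have expected norm $o(\sqrt{n(n+x)})$. This first gives $x\lesssim n$, and then the lemma. ∎

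Next we compute the average over $w$. The key fact is that, in high dimension, multiplying by $z$ almost always raises the degree by one. Let $U$ be the isometry $(Uv)(z)=z\otimes v(z)$. The operator $U^T\Pi_jU$ has kernel $tZ_j(t)$, so it equals $\Pi_{j-1}+O(1/k)$ by (4). Expanding the square gives, for fixed $j$,
$$\|\Pi_jU-U\Pi_{j-1}\|^2=O(1/k).\tag{6}$$
For any field $v:\mathbb S\to\mathbb R^k$, let $L_av=\sqrt{a+1}\,\mathrm{Sym}(z^{\otimes a}\otimes v)$, where $\mathrm{Sym}$ projects onto symmetric tensors. Pointwise,
$$L_av\cdot L_av'=v\cdot v'+a\,(z\cdot v)(z\cdot v').\tag{7}$$
In particular, $L_a$ is an isometry on $\mathcal T$.

**Lemma 5.7 (Degrees add.)** *For $v\in\mathcal T$ and bounded $Q$,*
$$\mathbb E_w\|QM_wv\|^2=\sum_{a\ge0}\tau_a^2\|QL_av\|^2.$$
*For $\tilde M_w$, the term $a=0$ is omitted. For fixed $j$, uniformly over unit $v\in\mathcal T$,*
$$\mathbb E_w\|\Pi_jM_wv\|^2=\sum_{a\le j}\tau_a^2\|\Pi_{j-a}v\|^2+o(1).$$

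*Proof.* Since $|z|=1$ and $v(z)\perp z$, the function $w\mapsto h_a(w\cdot z)\,w\cdot v(z)$ lies in the Wiener chaos of order $a+1$. It corresponds to $L_av(z)$ under the isometry between that chaos and symmetric tensors. Orthogonality of the chaoses gives the first identity.

For fixed $a$, iterating (6) gives $\|\Pi_jL_a-L_a\Pi_{j-a}\|=o(1)$. By (7) and $z\cdot v=0$,
$$\|\Pi_jL_av\|^2=\langle L_av,L_a\Pi_{j-a}v\rangle+o(1)=\|\Pi_{j-a}v\|^2+o(1).$$
The error is at most one for every $a$, so we may sum against $\tau_a^2$ by dominated convergence. ∎

These two lemmas handle low degrees. The high-degree part of $V$ is built from the same weights as $J$, and needs a separate argument.

**Lemma 5.8 (High degrees.)** *If $n\le k^{\ell+1-\delta}$, then uniformly over unit $v\in\mathcal T$,*
$$\tfrac1n\|\Psi^TJv\|^2\le\tau_0^2\|\Pi_{>\ell}v\|^2+\mu^2\|\Pi_0v\|^2+o(1).$$

*Proof.* Put $x_j=\mathbb E_z[v\psi_j]$ and $\bar v=\mathbb E_zv$. Regard $\Psi^TJv$ as an $m\times n$ matrix with the Frobenius norm. Its $j$th column is
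$$\tau_0A^*Wx_j+a_j\langle\tilde M_jv,\psi_j\rangle+\sum_{i\ne j}a_i\langle\tilde M_iv,\psi_j\rangle.\tag{8}$$

*The third term is negligible.* Use (3), and apply Lemmas 5.6 and 5.7 conditionally on $Q=\Psi_{\mathcal I^c}^T$. As an operator on $\mathcal T$, the third term has expected squared norm
$$\lesssim o(n)\,\mathbb E\|\Psi\|^2+n\sum_{a\ge1}\tau_a^2\,\mathbb E\|\Psi^TL_a\|^2.$$
For $a\ge1$, we have $\|\Psi^TL_a\|\le\min(\|\Psi\|,\sqrt{a+1}\,\|\Psi^TU\|)$ on $\mathcal T$. The display is therefore $o(n)$ once we show $\mathbb E\|\Psi^TU\|^2=o(1)$.

Write $U^T\Psi\Psi^TU=\sum_jB_j$ with $B_j=U^T\psi_j\psi_j^TU$. Each $B_j$ has rank at most $k$, and $\|\mathbb EB_j\|\le\|\Sigma\|\le1/d_{\ell+1}$. Its norm is that of the matrix $\mathbb E_z[\psi_j^2zz^T]$. This matrix has trace at most one and is invariant under rotations fixing $w_j$, so its eigenvalue on $w_j^\perp$ is at most $1/(k-1)$. Its eigenvalue along $w_j$ is $O(1/k)$ by the Gaussian limit. Now (2) gives $\mathbb E\|\Psi^TU\|^2\lesssim n/d_{\ell+1}+(\log k)/k=o(1)$.

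*The second term sees only $\bar v$.* Write $(\sigma'(w\cdot z)-\tau_0)\psi_w=\mu_w+\chi_w$, where $\mu_w$ is the mean over $z$. Then $\|\chi_w\|\lesssim1$, and $\mu_w\to\mu$ uniformly in typical $w$. We have
$$\langle\tilde M_jv,\psi_j\rangle=\mu_j\,w_j\cdot\bar v+\langle v,w_j\chi_j\rangle.$$
Expand $\chi_w=\sum_{b\ge1}c_bY_{b,w}$, so that $\langle v,w\chi_w\rangle=\sum_{b\ge1}c_bd_b^{-1/2}\,w\cdot(\Pi_bv)(\hat w)$. On vector fields, $U^T$ is the inner product with $z$. Cauchy–Schwarz therefore gives
$$\mathbb E_w\langle v,w\chi_w\rangle^2\lesssim k\sum_{b\ge1}\frac{\|U^T\Pi_bv\|^2}{d_b}\le\|U^T\Pi_1v\|^2+\frac k{d_2}=o(1).$$
The last step uses $U^T\Pi_1=\Pi_0U^T+o(1)$, from (6), and $U^Tv=0$. Apply (2) to the rank-one forms $v\mapsto\langle v,w_j\chi_j\rangle^2$ on $\mathcal T$, whose norms are $O(|w_j|^2)$. Their sum has expected norm $o(n)+O(k\log k)=o(n)$.

*The remaining terms are nearly orthogonal.* Up to a matrix of norm $o(\sqrt n)$, the columns (8) are now $\tau_0A^*Wx_j+\mu a_j(w_j\cdot\bar v)$. By Lemmas 5.4 and 5.5(a),
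$$\sum_j|A^*Wx_j|^2\le(1+o(1))\,n\|\Pi_{>\ell}v\|^2,\qquad\sum_j(w_j\cdot\bar v)^2\le(1+o(1))\,n|\bar v|^2.$$
The vector $W^TA^{*T}a_j$ is a centered Gaussian with covariance at most $\|A^*\|^2I_k$. Hence w.h.p. the cross term is
$$\lesssim\max_j|W^TA^{*T}a_j|\cdot|W\bar v|\cdot\Big(\sum_j|x_j|^2\Big)^{1/2}\lesssim\|A^*\|\sqrt{kn}=o(n).\qquad∎$$

**Proof of Theorem 5.2(a).** Let $\Pi_D=\sum_{j\in D}\Pi_j$. If $\sigma_j=0$, then by Assumption 1 the part of $g_w$ with parity $(-1)^j$ is a polynomial of degree less than $j$. So $\Pi_jg_w=0$. Thus w.h.p. $V$ lies in the orthogonal sum of the ranges of $\Pi_D$ and $\Psi$, and Lemma 5.5(a) gives
$$\Pi_V\preceq\Pi_D+(1+o(1))\Psi\Psi^T.$$
By Lemmas 5.6 and 5.7, uniformly over unit $v\in\mathcal T$,
$$\tfrac1n\|\Pi_DJv\|^2=\sum_{b=0}^\ell\lambda_b\|\Pi_bv\|^2+o(1),\qquad\lambda_b=\sum_{j\in D,\ j\ge b}\tau_{j-b}^2.\tag{9}$$
Add the bound of Lemma 5.8. The coefficient of $\|\Pi_0v\|^2$ becomes $\lambda_0+\mu^2=\rho_\ell^{\rm shift}$. The other coefficients are $\lambda_1,\dots,\lambda_\ell$ and $\tau_0^2$, each at most $\rho_\ell^{\rm rot}$. The squared norms that they multiply sum to one, so (5) completes the proof. ∎

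**Proof of Theorem 5.2(b).** We exhibit two fields.

*Rotations.* Let $v(z)=\Omega z$, with $\Omega$ antisymmetric and $\|v\|=1$. Then $v\in\mathcal T$ and $v=\Pi_1v$. Since $\tau_{j-1}=\sqrt j\,\sigma_j$, we have $\lambda_1=\rho_\ell^{\rm rot}$. Equation (9) did not use the hypothesis of part (a), so $\|\Pi_DJv\|^2=(\rho_\ell^{\rm rot}+o(1))n$. By Lemma 5.5(b), $\Pi_DJv$ is within $o(\sqrt n)$ of $V^m$. Hence $\mathrm{dist}(Jv,V^m)^2\le(1-\rho_\ell^{\rm rot}+o(1))n$, and (5) gives $\rho\ge\rho_\ell^{\rm rot}-o(1)$.

*Shifts.* Fix a unit vector $u$ and let $v(z)=u-(u\cdot z)z$, so that $\|v\|^2=1-1/k$. Let $c\sigma+\sum_{j\in D}\beta_jh_j$ be the projection of $\sigma'$ that defines $\rho_\ell^{\rm shift}$. Put $p_w=\sum_{j\in D}\beta_jY_{j,w}$ and $q_w=cg_w+p_w$. By rotation invariance,
$$\mathbb E_w[(w\cdot u)g_w]=\sigma_1\,u\cdot z,\qquad\mathbb E_w[(w\cdot u)p_w]=\alpha\,u\cdot z,$$
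where $\alpha=\mathbb E_w[(w\cdot z)p_w(z)]=O(1)$. Define
$$e=c\sum_ia_i(w_i\cdot u)g_i+\sum_ia_i\big[(w_i\cdot u)p_i-\alpha\,u\cdot z\big]-c\sigma_1\Big(\sum_ia_i\Big)u\cdot z.$$
The first term lies in $V^m$. The second has degrees in $D$ and independent centered summands, so its expected squared norm is $O(n)$. The third has degree one and squared norm $O(\|A^*\|^2n/k)$. Lemma 5.5(b) now gives
$$\mathrm{dist}(e,V^m)^2\le o(n)+O(\|A^*\|^2\log^2k)=o(n).$$

Next, $Jv-e=\sum_ia_i\xi_i$, where the $\xi_i$ are independent centered copies of
$$\xi_w=(w\cdot v)\big(\sigma'(w\cdot z)-q_w\big)+(u\cdot z)\big[\alpha+c\sigma_1-(w\cdot z)q_w\big].$$
The second summand has mean square $O(1/k)$. For the first, average over rotations of $w$ that fix $z$, which replaces $(w\cdot v)^2$ by at most $|w|^2/(k-1)$. The Gaussian limit then gives $\mathbb E\|\xi_w\|^2\le1-\rho_\ell^{\rm shift}+o(1)$. Also $\mathbb E\|\xi_w\|^4\lesssim1$, so the variance of $\|\sum_ia_i\xi_i\|^2$ is $O(\|A^{*T}A^*\|_F^2)=o(n^2)$. By Chebyshev's inequality, $\|Jv-e\|^2\le(1-\rho_\ell^{\rm shift}+o(1))n$. Finally, (5) gives $\rho\ge\rho_\ell^{\rm shift}-o(1)$. ∎

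### 5.3 Proof of convergence

**The linearized step.** Lemma 5.5(a), with $\ell$ large enough, gives $\lambda_{\min}(C^*)\gtrsim1$. So the supremum norm and the Lipschitz constant of $\phi=(C^*)^{-1/2}G$ are both $O(\sqrt n)$. Put $F=(A^s-A^*)(C^*)^{1/2}$ and $e=F\phi$. Then $\|F\|_F=\|A^s-A^*\|_*\le\Delta$. Define
$$HF=\mathbb E_z\big[(I-T(z))F\phi(z)\phi(z)^T\big].$$
This operator is self-adjoint, and $\langle F,HF\rangle=\|e\|^2-\|Te\|^2$. Its spectrum therefore lies in $[1-\rho,1]$ and contains $1-\rho$, so $\|I-\eta H\|=r$.

Let $\hat H$ be the corresponding average over the true codes $z_p$, and let $\hat C=\frac1N\sum_p\phi(z_p)\phi(z_p)^T$. Given $W$, both are sums of independent positive semidefinite terms of norm $O(n/N)$. By (2), $\|\hat H-H\|=o(1)$ and $\|\hat C-I\|=o(1)$. The rest of the proof of (a) is deterministic, which is why the batch can be reused.

**Decoding.** Fix a sample, drop its index, and let $b=|e(z)|+\zeta\lesssim\Delta\sqrt n$. Comparison with the true code shows that the residual $R=A^sG(\hat z)-y$ satisfies $|R|\le2b$. Since $e$ is $O(\Delta\sqrt n)$-Lipschitz, Lemma 5.4(c) gives
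$$\sqrt n\,|\hat z-z|\lesssim|f(\hat z)-f(z)|\le3b+O(\Delta\sqrt n)\,|\hat z-z|.$$
For small $\Delta$, it follows that $|\hat z-z|\lesssim b/\sqrt n$. For every $z'$ within distance $O(b/\sqrt n)$ of $z$, Lemma 5.4(b) gives
$$A^sG(z')-y=e(z)+J(z)(z'-z)+O(\kappa b+\zeta),\qquad\kappa=\Delta^{1/4}+o(1).\tag{10}$$
By Lemma 5.4(a), some such $z'$ satisfies $J(z)(z'-z)=-T(z)e(z)$. Comparing $\hat z$ with this point yields
$$|e(z)+J(z)(\hat z-z)|\le|(I-T(z))e(z)|+O(\kappa b+\zeta).$$
By Pythagoras, $|T(z)e(z)+J(z)(\hat z-z)|^2\lesssim b(\kappa b+\zeta)$. Substituting in (10), for every $\theta\in(0,1)$,
$$\big|R-(I-T(z))e(z)\big|\lesssim\sqrt{b(\kappa b+\zeta)}\le(\sqrt\kappa+\theta)b+\zeta/\theta.\tag{11}$$

**Updating.** For $C=C^*$, the new error is $F^+=F-\frac\eta N\sum_pR_p\phi(\hat z_p)^T$. Since $\|\hat C\|\le2$, we have $\frac1N\sum_pb_p^2\lesssim(\|F\|_F+\zeta)^2$. Also $|\phi(\hat z_p)-\phi(z_p)|\lesssim b_p$. Replacing $\phi(\hat z_p)$ by $\phi(z_p)$ thus costs $O((\|F\|_F+\zeta)^2)$. For any vectors $x_p$,
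$$\Big\|\frac1N\sum_px_p\phi(z_p)^T\Big\|_F^2\le\|\hat C\|\cdot\frac1N\sum_p|x_p|^2.$$
Applying this to the errors in (11) gives
$$\|F^+-(I-\eta H)F\|_F\lesssim\big(\sqrt\kappa+\theta+\Delta+o(1)\big)\|F\|_F+\zeta/\theta.$$
The empirical preconditioner multiplies the step by the inverse of $\frac1N\sum_p\phi(\hat z_p)\phi(\hat z_p)^T=\hat C+O(\|F\|_F+\zeta)$, so the same bound holds for it. Choosing $\theta$ and $\Delta$ small proves Theorem 5.3(a).

**Exactness.** Let $\zeta=0$ and fix the instance. In this paragraph, constants may depend on it. Almost surely no $w_i\cdot z_p$ is a breakpoint, so $J$ is Lipschitz near each $z_p$. For small $F$, (10) then holds with $\kappa=O(\|F\|_F)$, and the preceding argument gives
$$F^+=\mathcal LF+O(\|F\|_F^{3/2}).$$
Here $\mathcal LF=F-\eta\hat HF$ or $\mathcal LF=F-\eta(\hat HF)\hat C^{-1}$, according to the preconditioner. These maps are self-adjoint for the inner products $\mathrm{tr}(FF'^T)$ and $\mathrm{tr}(F\hat CF'^T)$ respectively, and we use the corresponding norm. The top eigenvalue is $\hat r=r+o(1)$, and all eigenvalues are at least $-o(1)$. Theorem 5.2 keeps $r$ away from $0$ and $1$, so $\|\mathcal L\|=\hat r\in(0,1)$.

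If the initial error has norm $t$, with $t$ small, induction gives $\|F^s\|\le2t\hat r^s$. Let $x_s$ be the component of $F^s$ along a fixed top eigenvector. Then $|x_{s+1}-\hat rx_s|=O(t^{3/2}\hat r^{3s/2})$. Summing, $x_s/\hat r^s=x_0+O(t^{3/2})$ for all $s$. For any initial direction not orthogonal to that eigenvector, $x_0$ has order $t$. Hence $\|F^s\|=\Theta(\hat r^s)$ for small $t$, which proves Theorem 5.3(b). ∎

**Remark 2 (Compression error)** *DLGP evaluates a dictionary by its reconstruction error. Bound (11) holds at every $z\in\mathbb S$. So, near $A^*$, the mean squared error on noiseless data is $\langle F,HF\rangle$ up to $\epsilon\|F\|_F^2$. The largest factor by which this score understates $\|A-A^*\|_*^2$ locally is therefore $1/(1-\rho)$ in the limit, or about $5.5$ in the setting of Theorem 5.1.*

## 6 EXAMPLES

**ReLU prior.** Here $\sum_a\tau_a^2t^a=\frac12+\frac1\pi\arcsin t$. The set $D$ consists of $1$ and the even degrees up to $\ell$. The function $\sigma_{>\ell}$ is even with mean zero, while $\sigma'-\tau_0$ is odd, so $\mu=0$. Hence $\rho_\ell^{\rm shift}=\frac12+\frac1\pi$ for all $\ell$. Rotations give $\frac12$ at $\ell=1$, tie with shifts at $\ell=2,3$, and win afterwards. Theorem 5.1 follows from Theorem 5.2(a) with $\ell=3$, Theorem 5.2(b) with $\ell=1$, and Theorem 5.3.

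For $n=k^\alpha$ with $2q<\alpha<2q+2$ and $q\ge1$, taking $\ell=2q$ and $\ell=2q+1$ gives
$$\rho\to\frac12+\frac1\pi\sum_{i<q}\binom{2i}{i}\frac{4^{-i}}{2i+1}.$$

| Width exponent | Limit of $\rho$ | Attained by |
|---|---|---|
| $1<\alpha<4$ | $\frac12+\frac1\pi\approx0.818$ | shifts |
| $4<\alpha<6$ | $\frac12+\frac7{6\pi}\approx0.871$ | rotations |
| $6<\alpha<8$ | $\frac12+\frac{149}{120\pi}\approx0.895$ | rotations |

The limiting gap $1-\rho$ is asymptotic to $\pi^{-3/2}q^{-1/2}$ as $q\to\infty$.

**Smooth prior.** For $\sigma=\mathrm{erf}$, we have $\sum_a\tau_a^2t^a=\sqrt{5/(9-4t^2)}$, and $\rho_\ell^{\rm shift}=0$ by parity. The limit is $\sqrt5/3\approx0.745$ for $1<\alpha<3$, which is faster than ReLU. However, $1-\rho_\ell=O((2/3)^\ell)$. As the width exponent grows, the number of iterations per digit of accuracy thus grows exponentially for erf, but only as a square root for ReLU.

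**Biased ReLU prior.** Let $\sigma(t)\propto\max(t-\beta,0)$, where $\beta$ is not a root of any Hermite polynomial. Then no $\sigma_j$ vanishes, so $\rho_\ell^{\rm shift}\ge\rho_\ell^{\rm rot}+\tau_\ell^2$. Shifts set the rate on every step of the staircase.

## 7 CONCLUSION

Under a random one-layer prior, the decoder can hide a definite fraction of a dictionary's error. The activation and the width exponent determine this fraction, and it is the exact local rate of alternating minimization. Adding rows to the dictionary does not reduce it, and widening the prior drives it towards one.

Our convergence theorem is local and retains the decoding oracle. Its basin has constant radius in $\|\cdot\|_*$, while the data have norm at least of order $\sqrt n$. At the integer exponents where the staircase jumps, Theorem 5.2 only places $\rho$ between the adjacent steps. The shape of those transitions, and the corresponding formula for deep priors, remain open.

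## REFERENCES

A. Agarwal, A. Anandkumar, P. Jain, and P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. *SIAM Journal on Optimization*, 2016.

Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript under double-blind review.

S. Arora, R. Ge, T. Ma, and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. In *COLT*, 2015.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

B. Aubin, B. Loureiro, A. Baker, F. Krzakala, and L. Zdeborová. Exact asymptotics for phase retrieval and compressed sensing with random generative priors. In *Mathematical and Scientific Machine Learning*, 2020.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 2017.

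A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. In *ICML*, 2017.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 1977.

K. Engan, S. O. Aase, and J. H. Husøy. Method of optimal directions for frame design. In *ICASSP*, 1999.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In *COLT*, 2018.

R. Jin, D. G. Mixon, and S. Villar. SUNLayer: Stable denoising with generative networks. arXiv:1803.09319, 2018.

A. S. Lewis and J. Malick. Alternating projections on manifolds. *Mathematics of Operations Research*, 2008.

G. Meanti, T. Ryckeboer, M. Arbel, and J. Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. arXiv:2506.14605, 2025.

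B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 1997.

M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

A. Ruhe and P.-Å. Wedin. Algorithms for separable nonlinear least squares problems. *SIAM Review*, 1980.

J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
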